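# Broken Staircase: Zeroth-Order Signatures Can Trap Token Embeddings under Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Hang and Xu (2026) observed that token embeddings trained from small initialization follow a *Context Staircase*: they reflect context-free label statistics first and higher-order statistics later. We show that the later steps need not occur at all. We study gradient flow in their feed-forward model with binary labels, embedding dimension $d\to\infty$, initialization scale $d^{-\gamma}$, and smooth odd activations such as $z-z^5$. Under an open condition on the data, for every $\gamma>1/2$ and with probability tending to one, the model fits the zeroth-order signatures and stays on that plateau forever. It never beats the best linear predictor, and its embeddings tend to zero.

For the activation $z-z^5$, the condition holds for the sum modulo $2$ of three uniform tokens from $\{1,\dots,N\}$ whenever $N$ is odd and large. The accuracy then remains $1/4+3/(4N^2)$, although two neurons can solve the task. For $z-z^k$ with $k$ odd, the condition also holds after mixing an arbitrarily small amount of fixed data into any task of length $3\le L\le k-3$ with uniform zeroth-order signatures. The exponent $1/2$ cannot be lowered: for $1/4<\gamma<1/2$, the loss on all these tasks falls below the plateau by a constant.

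## 1 Introduction

A language model learns its token embeddings from random initial values, so their final structure depends on which statistics of the data training extracts. Yao, Hang and Xu (2026) organize these statistics into *probability signatures*. The order-$m$ label signature of a token is the joint law of the label and $m$ context tokens, given that token. In their experiments, embeddings first align with zeroth-order signatures and later with higher-order ones.

Their theory treats the two stages differently. Their Proposition 1 shows that the zeroth order dominates at initialization scale $d^{-\gamma}$ with $\gamma>1/2$. Their Proposition 2 shows that higher orders catch up, assuming that the embeddings become large. They also report that two-token modular addition is learned much faster when the modulus does not divide the number of tokens, since the zeroth-order signatures then separate the residue classes. This suggests two improvements: that the growth assumption can be removed, and that informative zeroth-order signatures always help.

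We show that both are false, at every $\gamma>1/2$. Fitting the zeroth-order signatures aligns the neurons in one direction. If the nonlinearity is harmful in that direction, training suppresses it by shrinking the embeddings and enlarging the output weights. This process also pulls in the few neurons that had not yet aligned, so none remains to learn the higher-order signatures.

Our main contributions concern gradient flow with binary labels and smooth odd activations, as $d\to\infty$:

1. We give an open condition under which the zeroth-order plateau is permanent for every $\gamma>1/2$, and we find the rate at which the embeddings vanish (Theorem 1).
2. We show that every task satisfying this condition leaves the plateau when $1/4<\gamma<1/2$ (Theorem 2). The threshold is therefore exactly the boundary of the small-initialization regime.
3. For activations such as $z-z^5$, we verify the condition for three-token addition modulo $2$ with a large odd number of tokens. With an even number, the loss does fall below the plateau (Corollary 1).
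4. For activations of high enough order, we show that an arbitrarily small admixture of fixed data traps every task of length at least three with uniform zeroth-order signatures (Corollary 2).

## 2 Related Work

**Low-order statistics and staircase learning.** Low-order signals usually appear in theory as an aid. They make staircase functions learnable (Abbe et al., 2022), and suitably biased inputs make parities learnable (Daniely and Malach, 2020). In the other direction, LaBonte and Muthukumar (2026) prove that an almost perfectly predictive linear shortcut suppresses an XOR feature in ReLU networks over a finite training horizon. Our linear signal can be arbitrarily weak, and the suppression lasts forever.

**Plateaus under small initialization.** Chen, Luo and Wang (2024) study smooth two-layer networks with square loss in the same regime $\gamma>1/2$. They describe the linear stage, prove that the following plateau lasts longer than any constant multiple of $\log d$, and discuss the exit heuristically. Our Lemma 2 is a logistic-loss version of their linear stage. Theorem 1 shows that the next plateau can have no exit.

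**Failure of wide networks.** The closest result is by Boursier and Flammarion (2025). They prove that ReLU networks of any width, from a small initialization in which output weights dominate, can converge to least squares on three data points. They trace this to the non-differentiability of the activation. Holzmüller and Steinwart (2022) obtain a related ReLU failure from zero initial biases. For even-degree polynomial networks, Arjevani et al. (2025) exhibit bad initializations whose probability vanishes with the width. To our knowledge, convergence to the linear fit with probability tending to one has not been proved for a smooth activation and Gaussian initialization. It does not conflict with mean-field optimality results (Chizat and Bach, 2018), which keep the rescaled initial distribution fixed.

Several ingredients have precedents. Our Hessian condition is related to the neuron-splitting criterion of Fukumizu and Amari (2000). Our trajectories resemble the channels to infinity of Martinelli et al. (2025). Splitting the Hessian into a positive semidefinite part and single-neuron blocks is familiar from propagation of chaos (Glasgow et al., 2025). The terms *dormant* and *active*, and the race between neurons in Theorem 2, follow Kunin et al. (2025). The last step of that proof adapts the normalized-margin argument of Lyu and Li (2020).

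## 3 Preliminary

### 3.1 Prediction Problem

A task is a distribution of sequences $X\in\mathcal V^L$ and labels $y\in\{\pm1\}$. The model has two logits, $W^U\sigma(\sum_i w^E_{X_i})$, and both matrices follow gradient flow on the expected cross-entropy $\mathcal L$.

Let $x\in\mathbb R^{\mathcal V}$ be the vector of token counts and $w_j$ the $j$-th row of $W^E$. Put $u_j=(W^U_{+,j}-W^U_{-,j})/\sqrt2$. The sum of the two rows of $W^U$ does not move. Training is therefore gradient flow in the *neurons* $\theta_j=(u_j,w_j)$ for

$$
F(x)=\sum_{j=1}^d u_j\sigma(w_j\cdot x),\qquad \mathcal L=\mathbb E\,\ell(F(x),y),\qquad \ell(F,y)=\log(1+e^{-\sqrt2yF}).
$$

We write $r=-\partial_F\ell$ for the residual and $\|F\|$ for the maximum of $|F|$ over sequences.

**Assumption 1.** The activation is smooth and odd, and $\sigma(z)=z-c_kz^k+O(z^{k+2})$ at the origin, with $k\ge3$ odd and $c_k\ne0$. The count vectors span $\mathbb R^{\mathcal V}$, and $\mathcal R(M)=\mathbb E\,\ell(M\cdot x,y)$ has a minimizer $v$.

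Assumption 1 is in force throughout. The activations $z-z^k$ also satisfy the polynomial assumption of Yao et al. (2026). A bounded increasing example with $k=5$ is $z(1+z^4)^{-1/4}$.

### 3.2 Zeroth-Order Fit and Residual Signature

We call $F_0(x)=v\cdot x$ the *zeroth-order fit*, and denote its loss and residual by $\mathcal L_0$ and $r_0$. The optimality condition $\mathbb E[r_0x]=0$ says that labels drawn from $F_0$ reproduce every zeroth-order signature $\mathbb P(y\mid\alpha)$ of the data.

The leading signal left after this fit is the *residual signature*

$$
T(w)=c_k\,\mathbb E\big[r_0\,(w\cdot x)^k\big].
$$

Expanding the power expresses $T$ through the differences between the label signatures of the data and those of $F_0$, of orders $1,\dots,\min(L,k)-1$.

### 3.3 Parameter Initialization

All parameters are independent $\mathcal N(0,d^{-2\gamma})$. The task, the activation and $\gamma$ are fixed. "With high probability" means with probability tending to one as $d\to\infty$.

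### 3.4 Main Result: Broken Staircase

**Proposition (Permanent plateau, informal).** Suppose the direction of $v$ is close to a nondegenerate local minimum of $T$ on the sphere, at which $T$ is positive. Then small initialization never gets past the zeroth-order fit.

**Proposition (Escape below the threshold, informal).** If $T\not\equiv0$, an exponent slightly below $1/2$ does get past it.

## 4 Permanent Plateaus in Feed-Forward Models

### 4.1 The Trapping Condition

For $v\ne0$, put $e=v/|v|$ and let $\Pi$ be the projection onto $e^\perp$.

**Definition 1.** A task is *$(a,\varepsilon)$-trapping* if $v\ne0$, $T(e)>0$, and $\hat T=T/T(e)$ satisfies the following for some $\kappa\in(0,\varepsilon)$:

1. $\|\nabla^2\hat T(e)\|<1/a$, and $z^\top\nabla^2\hat T(e)z>k+a$ for all unit $z\perp e$;
2. $|\Pi\nabla\hat T(e)|<\varepsilon\kappa$;
3. $\|\nabla^2\hat T(w)-\nabla^2\hat T(e)\|<\varepsilon$ whenever $|w-e|\le\kappa$.

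The condition is open in the data distribution. If $e$ is exactly a nondegenerate positive local minimum of $T$ on the sphere, it holds for some $a$ and every $\varepsilon$.

**Theorem 1.** For every odd $k\ge3$ and $a>0$ there is $\varepsilon>0$ with the following property. For every $(a,\varepsilon)$-trapping task and every $\gamma>1/2$, with high probability:

1. $\mathcal L(t)>\mathcal L_0$ for all $t\ge0$;
2. $\|F_t-F_0\|\le d^{-(k-1)/2+o(1)}$ for all $t\ge\log^2d$, and $F_t\to F_0$ as $t\to\infty$;
3. $\|W^E(t)\|_{\mathrm F}\asymp\big(1+t\,d^{-(k-1)/2}\big)^{-1/(k+1)}$ for all $t\ge\log^2d$, with constants independent of $d$ and $t$.

The theorem does not contradict Proposition 2 of Yao et al. (2026). It shows that the growth assumed there can fail, even when every signature order is accessible to the activation.

**Remark 1.** For sequences of fixed length, trapping requires $k\ge5$. Indeed, $\mathbf 1\cdot x=L$ gives $\mathbf 1^\top\nabla^2T(e)\mathbf 1=0$ when $k=3$, whereas trapping with small $\varepsilon$ makes this Hessian positive definite. The proof uses only that $x$ is bounded and spans, so it also applies to other two-layer networks. For tanh with scalar inputs and no bias, the condition is simply $T(v)>0$.

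### 4.2 Gradient-Flow Explanation

We outline the mechanism here and prove it in Appendix A. After the linear stage, most neurons are close to multiples of $(1,e)$, and $\mathcal L-\mathcal L_0\approx\sum_ju_jT(w_j)>0$. Training lowers this sum while keeping $\sum_ju_jw_j\approx v$. Turning away from $e$ would increase $T$, so it shrinks the $w_j$ and enlarges the $u_j$ instead.

The difficulty is that a single exceptional neuron could end the plateau. A neuron near $(1,-e)$ lowers the loss by growing, and for $\gamma$ near $1/2$ many neurons are still unaligned after the linear stage. However, the shrinking neurons leave a linear residual of size about $d^{-(k-1)/2}$. It acts on an unaligned neuron faster than that neuron's own nonlinearity, whose rate is $d^{-(k-1)\gamma}$, precisely when $\gamma>1/2$. We prove that it captures every neuron, and that the resulting configuration is stable for all time.

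### 4.3 Sharpness of the Initialization Exponent

**Theorem 2.** Suppose $T\not\equiv0$.

1. If $1/4<\gamma<1/2$, there is $c>0$ such that $\mathcal L(d^{(k-1)\gamma})\le\mathcal L_0-c$ with high probability.
2. If $v=0$ and $\gamma\ge1/2$, then for every fixed $\iota>0$, $\mathcal L(d^{(k-1)\gamma})\le\mathcal L_0-d^{-\iota}$ with high probability.

Every trapping task has $T\not\equiv0$, so the first part makes the exponent $1/2$ in Theorem 1 optimal. The second part shows that the trap needs a zeroth-order signal.

## 5 The Role of Zeroth-Order Signatures in Task Learning

### 5.1 Modular Addition

**Task 1.** Draw $X_1,X_2,X_3$ independently and uniformly from $\{1,\dots,N\}$. The label is $X_1+X_2+X_3\bmod2$.

Encode odd as $+1$ and even as $-1$, and let $\chi(\alpha)$ be the code of token $\alpha$. For even $N$, all zeroth-order signatures are uniform. For odd $N$, we have $\mathbb P(y=1\mid\alpha)=(1+\chi(\alpha)/N^2)/2$, so they identify the two residue classes exactly.

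**Corollary 1.** Let $k\ge5$, $c_k>0$ and $\gamma>1/2$. Two neurons can reach arbitrarily small loss on Task 1. With high probability:

1. For every sufficiently large odd $N$, the conclusions of Theorem 1 hold, and the accuracy equals $\frac14+\frac3{4N^2}$ for all $t\ge\log^2d$.
2. For even $N$, the loss is below $\mathcal L_0$ by time $d^{(k-1)\gamma}$.

Thus the informative signatures trap the model, and the uninformative ones do not.

### 5.2 A Small Admixture Traps Every Task with Uniform Signatures

**Corollary 2.** Let $3\le L\le k-3$ and fix a vocabulary $\mathcal V_0$. There is a distribution $\mathcal P$, on a larger vocabulary, with the following property. Let $\mathcal D_0$ be any task on $\mathcal V_0$ whose zeroth-order signatures are all uniform, and let $\phi\in(0,1)$. Then the conclusions of Theorem 1 hold for $(1-\phi)\mathcal D_0+\phi\mathcal P$ and every $\gamma>1/2$. In particular, with high probability, both labels receive probability $1/2+o(1)$ on every sequence in $\mathcal V_0^L$, for all $t\ge\log^2d$.

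## 6 Conclusion

The first step of the Context Staircase can prevent all later ones. This happens on an open set of tasks, including a modular addition task, throughout the regime $\gamma>1/2$. A general theorem on the emergence of higher-order signatures must therefore restrict the activation or the relation between the zeroth-order fit and the residual signature.

Our results are asymptotic in $d$. They do not cover ReLU, attention or adaptive optimizers. Theorem 2 proves escape from the plateau rather than convergence to minimal loss, and it leaves open the case $\gamma=1/2$ with $v\ne0$.

## Appendix A. Theoretical Details

### A.1 Rescaled Dynamics

The flow exists for all time, since the parameters move at most $\sqrt{t\mathcal L(0)}$ by time $t$. Put $\psi(z)=z-\sigma(z)$ and write

$$
F=M\cdot x-\Gamma,\qquad M=\sum_ju_jw_j,\qquad \Gamma=\sum_ju_j\psi(w_j\cdot x).
$$

Let $\rho=\mathbb E[rx]$ and $\Sigma=\mathbb E[\ell''xx^\top]$, and let $\Sigma_0\succ0$ be the value of $\Sigma$ at $F_0$. The function $\mathcal R$ has compact sublevel sets and is strongly convex on them. Since $\ell''$ is bounded,

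$$
\rho=-\nabla\mathcal R(M)+O(\|\Gamma\|).\tag{1}
$$

In A.1–A.5 the task is trapping and $\gamma>1/2$. Set $m=|v|$ and multiply every neuron by $\sqrt{d/m}$. Then $\theta_j(0)=\lambda g_j$, where the $g_j$ are standard Gaussian and $\lambda=d^{1/2-\gamma}/\sqrt m$. We write $\langle\cdot\rangle$ for the average over neurons, $\|\cdot\|_2$ for the corresponding root mean square, and $U=\|u\|_2$. The notation $\tilde O$ hides powers of $\log d$. Define

$$
\eta=T(e)(m/d)^{(k-1)/2},\qquad T_t(w)=\eta^{-1}\sqrt{d/m}\;\mathbb E\big[r\,\psi(\sqrt{m/d}\,w\cdot x)\big].
$$

The flow becomes

$$
\dot u_j=\rho\cdot w_j-\eta T_t(w_j),\qquad \dot w_j=u_j\big(\rho-\eta\nabla T_t(w_j)\big).\tag{2}
$$

For $|w|=\tilde O(1)$ and $i\le2$, we have $\nabla^iT_t(w)=O(|w|^{k-i})$ and

$$
|\nabla^i(T_t-\hat T)(w)|\le\big(C\|F-F_0\|+o(1)\big)|w|^{k-i}.\tag{3}
$$

In this range $\|\Gamma\|\le C\eta\langle|u||w|^k\rangle$. Also $M=m\langle uw\rangle$, and

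$$
\dot M=m(A\rho-\eta B),\qquad A=\langle u^2I+ww^\top\rangle,\qquad B=\langle u^2\nabla T_t(w)+T_t(w)w\rangle.\tag{4}
$$

Choose $\delta_d\to0$ with $\delta_d\ge2d^{-1/(2k)}\log d$, so slowly that with high probability the empirical law of the $g_j$ is within $\delta_d$ of the Gaussian in the Wasserstein distance $W_{2k}$. Call an initialization *regular* if this distance is at most $2\delta_d$ and $\max_j|g_j|\le\log d$. All estimates below are uniform over regular initializations. Derivatives of maxima are understood almost everywhere.

### A.2 The First Step

The linear part of (2) is $J(\rho)(u,w)=(\rho\cdot w,u\rho)$. Put $\rho_0=-\nabla\mathcal R(0)\ne0$. The solution of $\dot\zeta=J(\rho)\zeta$ with $\zeta(0)=(1,\rho_0/|\rho_0|)$ has the form $\zeta=\omega(1,\nu)$, where

$$
|\nu|=1,\qquad \dot\omega=(\rho\cdot\nu)\omega,\qquad \dot\nu=\rho-(\rho\cdot\nu)\nu .
$$

**Lemma 1.** Suppose $\int_0^t(|\rho|-2\rho\cdot\nu)_+=O(1)$ and $\dot\xi=J(\rho)\xi+f$. Then

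$$
\operatorname{dist}(\xi(t),\mathbb R\zeta(t))\le C\Big(|\xi(0)|+\int_0^t|f|\Big),\qquad \frac{|\xi(t)|}{\omega(t)}\le C\Big(|\xi(0)|+\int_0^t\frac{|f|}{\omega}\Big).
$$

*Proof.* By Duhamel's formula, it suffices to take $f=0$ and start from a unit vector at some time $t'$. The hypothesis says that $|\rho|\le2\dot\omega/\omega$ up to a term with bounded integral. Hence $\omega(t)\ge c\,\omega(t')$ and $\int_{t'}^t|\rho|/\omega\le C/\omega(t')$.

For $\xi=(u,w)$, put $P=u+\nu\cdot w$, $Q=u-\nu\cdot w$ and $w^\perp=w-(\nu\cdot w)\nu$. Differentiation gives

$$
\dot Q=-(\rho\cdot\nu)Q,\qquad \tfrac d{dt}|w^\perp|\le|\rho||Q|,\qquad \dot P=(\rho\cdot\nu)P+2\rho\cdot w^\perp .
$$

Solving in this order yields $|Q|\le C\omega(t')/\omega$, then $|w^\perp|\le C$, and then $|P|\le C\omega/\omega(t')$. ∎

**Lemma 2.** Let $t_1=\log^2d$. On $[0,t_1]$ we have $|\theta_j|\le C|g_j|$. Moreover, $\int_0^{t_1}(|\rho|-\rho\cdot\nu)\le C$ and $\lambda\omega(t_1)\ge c$. On $[t_1/2,t_1]$,

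$$
\rho=\tilde O(\eta),\qquad w_j=u_j\nu+\tilde O(\lambda+\eta),\qquad \nu=e+o(1),\qquad U=1+o(1).
$$

The empirical law of the $u_j(t_1)$ tends to $\mathcal N(0,1)$ in $W_{2k}$.

*Proof.* Work on $[0,t_1]$ as long as $\max_j|\theta_j|\le\log^2d$. Then $\dot\theta_j=J(\rho)\theta_j+\tilde O(\eta)|\theta_j|$. If $\Phi$ is the propagator of $J(\rho)$, Gronwall's inequality gives

$$
\theta_j=\lambda\Phi g_j+\tilde O(\eta)\lambda|g_j|e^{\int|\rho|},\qquad \|\Phi\|\le e^{\int|\rho|}.
$$

Fix a small $\tau>0$ and define $t_0=O(\log d)$ by $\lambda e^{|\rho_0|t_0}=\tau$. Since $|\rho-\rho_0|\le C\langle|\theta|^2\rangle$, a continuity argument gives $\int_0^{t_0}|\rho-\rho_0|\le C\tau^2$. Comparing $\Phi$ with $e^{tJ(\rho_0)}$, we get

$$
\lambda\Phi(t_0)=\tau\big(\tfrac12\zeta(0)\zeta(0)^\top+O(\tau^2)+o(1)\big).
$$

Thus $\lambda\omega(t_0)\ge\tau/2$ and $M(t_0)=m\tau^2(\nu(0)/2+O(\tau^2)+o(1))$. It follows that $\mathcal L(t_0)\le\mathcal R(0)-c$.

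Since $\mathcal L=\mathcal R(M)+o(1)$ is nonincreasing, $M$ stays afterwards in a compact set that excludes $0$. The linear part conserves $\langle u^2-|w|^2\rangle$, so this quantity is $o(1)$, and therefore $U\ge c$. By (1) and (4),

$$
\tfrac d{dt}\mathcal R(M)\le-c|\nabla\mathcal R(M)|^2+\tilde O(\eta^2).
$$

Strong convexity gives $|\rho|+|M-v|\le Ce^{-c(t-t_0)}+\tilde O(\eta)$. Hence $\int_0^{t_1}|\rho|=\log(1/\lambda)+O(1)$. This proves the first three claims, and shows that the working bound is never reached.

Lemma 1 gives the formula for $w_j$. Then $e+o(1)=\langle uw\rangle=U^2\nu+o(1)$ determines $U$ and $\nu$. Finally, $u_j(t_1)$ equals, up to $o(1)$, one bounded linear functional of $g_j$. Its norm is $1+o(1)$ because $U=1+o(1)$. ∎

### A.3 The Linear Residual on the Plateau

Put $s=\eta(t-t_1)$ and $p=\rho/\eta$. In A.3 and A.4, a dot denotes $d/ds$.

**Lemma 3.** For $s\ge0$, as long as

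$$
U\ge\tfrac14,\qquad \langle|w|^2\rangle\le4U^2,\qquad \max_j|u_j|\le U\log^2d,\qquad \max_j|w_j|\le U^{-1}\log^2d,\tag{5}
$$

we have $\|F-F_0\|+|M-v|=\tilde O(\eta U^{1-k})$ and $Ap=B+o(U^{3-k})$, uniformly in time.

*Proof.* By Lemma 2, (5) also holds for $t\in[t_1/2,t_1]$, where $p=\tilde O(1)$. Start at $t_1/2$ and work as long as $|p|\le U^{1-k}\log^{C_1}d$, with $C_1$ large. Since $\Gamma=\tilde O(\eta U^{1-k})$, equation (1) gives the first claim.

By (2), $\dot u_j=\tilde O(U^{-k})=\tilde O(U)$ and $\dot w_j=\tilde O(U^{2-k})=\tilde O(U^{-1})$. Consequently,

$$
\dot F=\tilde O(1),\qquad \dot U=\tilde O(U),\qquad \dot\Gamma=\tilde O(\eta U^{1-k}),\qquad \tfrac d{ds}(A^{-1}B)=\tilde O(U^{1-k}).
$$

Let $q=p-A^{-1}B$. From $\eta\dot p=-\mathbb E[\ell''x\dot F]$ and (4),

$$
\dot q=-(m/\eta)\Sigma Aq+\tilde O(U^{1-k}).
$$

Here $\Sigma=\Sigma_0+o(1)$ and $U^2I\preceq A\preceq5U^2I$. Therefore $Y=U^{k-1}(q^\top\Sigma_0^{-1}q)^{1/2}$ satisfies $\dot Y\le-cY/\eta+\tilde O(1)$.

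The bounds on the initial value of $Y$ and on $U^{k-1}|A^{-1}B|$ are powers of $\log d$ independent of $C_1$. So the working bound is never reached, and $Y=\tilde O(\eta)$ from time $t_1$ on. ∎

### A.4 Stability of the Plateau

Let $h=\log^{-2}d$ and $s_2=C_2(\log d)^{(k+1)/2}$, where $C_2$ is a large constant depending only on $k$. Note that $h^{k-1}s_2\to0$.

A neuron is *dormant* until the first $s\ge0$ with $|u_j|\ge h$, and *active* from then on. Since $\sigma$ is odd, replacing $\theta_j$ by $-\theta_j$ preserves the flow. We choose the signs so that $u_j>0$ at activation. Write

$$
b_j=e\cdot w_j,\qquad z_j=\Pi w_j,\qquad p_e=e\cdot p,\qquad \beta=\max_jb_j,\qquad \Delta_j=1-b_j/\beta,\qquad \bar u=\langle u\rangle .
$$

**Proposition 1.** If $\varepsilon$ is small in terms of $k$ and $a$, there is a constant $s_0$ such that the following hold for $0\le s\le s_2$. If no neuron is dormant at $s_2$, they hold for all $s\ge0$.

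- (a) The bounds (5) hold, $|\Pi p|\le\kappa p_e/2$, and $p\cdot\nu\ge(1-\kappa^2)|p|$.
- (b) Dormant neurons have $|\theta_j|\le2h$. Active neurons have $|z_j|\le\kappa b_j$ and $0<b_j\le\sqrt2u_j$.
- (c) On $[0,s_0]$, $U$ and $\langle|w|^2\rangle$ are of order one, and $\int_0^{s_0}\beta^{k-1}=O(\log\log d)$.
- (d) For $s\ge s_0$, both $\beta U$ and $k\beta^{k-1}/|p|$ lie in $[0.9,1.1]$, and $U^{k+1}\asymp s$. Also, $3\log d\le\int_0^{s_2}|p|\le C(k)\log d$.

*Proof.* We choose $\delta$ small, then $s_0$ large, then $\varepsilon$ small, and finally $d$ large. In this proof, $c$, $C$ and $O(\cdot)$ depend only on $k$ and $a$. Constants that depend on the task are denoted by $C'$ or absorbed into $o(1)$ and $\tilde O$.

We work as long as three conditions hold: the bounds (5), the inequality

$$
|\Pi p|\le\kappa p_e/2,\tag{6}
$$

and $U\le\log d$ for $s\le s_2$. We will recover each with strict inequality. They hold strictly at $s=0$ by Lemmas 2 and 3, because there $A=I+ee^\top+o(1)$ and $B=\langle u^{k+1}\rangle(\nabla\hat T(e)+e)+o(1)$. Throughout, Lemma 3 gives

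$$
\langle ub\rangle=1+o(1),\qquad \langle uz\rangle=o(1).\tag{7}
$$

**Step 1: individual neurons.** The vector $\omega\nu$ has derivative $\omega p$. It therefore stays in the convex cone defined by (6), which gives $p\cdot\nu\ge(1-\kappa^2)|p|$.

While a neuron has norm at most $2h$, Lemma 1 places it within $\tilde O(\lambda+\eta)+C's_2h^k=o(h)$ of $\mathbb R\zeta$. So a dormant neuron never reaches norm $2h$, and $w_j=u_j(\nu+o(1))$ at activation. For neurons active at $s=0$, the same formula follows from Lemma 2.

Put $H=\Pi\nabla^2\hat T(e)\Pi$. For $|z|\le\kappa b$, Definition 1, homogeneity and (3) turn (2) into

$$
\begin{aligned}
\dot u&=(1+O(\varepsilon))\,p_eb-(1+O(\varepsilon))\,b^k,\\
\dot b&=u\big[p_e-(1+O(\varepsilon))\,kb^{k-1}\big],\\
\dot z&=u\big[\Pi p-b^{k-2}Hz+O(\varepsilon\kappa b^{k-1})\big].
\end{aligned}\tag{8}
$$

On the boundary $|z|=\kappa b$,

$$
\tfrac d{ds}(|z|-\kappa b)\le u\big[|\Pi p|-\kappa p_e-(a-O(\varepsilon))\kappa b^{k-1}\big]<0.
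$$

Also, $b$ cannot reach zero, and

$$
\tfrac d{ds}(2u^2-b^2)=ub\big[(2+O(\varepsilon))p_e+(2k-4+O(\varepsilon))b^{k-1}\big]\ge0.
$$

This proves (b), and shows that $u_j$ never falls below half its value at activation. With (7), it gives $U\ge1/2$, $\langle|w|^2\rangle\le3U^2$ and $\beta\ge1/(2U)$. In particular, dormant neurons have norm $o(\beta)$, and $0\le\Delta_j\le2$.

Hölder's inequality and (7) give $\langle u^2b^{k-1}\rangle\ge(1-o(1))U^{3-k}$. Dormant neurons contribute only $C'h^{k+1}=o(U^{3-k})$ to $B$. The two components of $Ap=B+o(U^{3-k})$ therefore yield

$$
p_e=(1+O(\varepsilon))\frac{\langle(ku^2+b^2)b^{k-1}\rangle}{\langle u^2+b^2\rangle}\ge cU^{1-k},\tag{9}
$$

$$
U^2|\Pi p|\le C|\langle u^2b^{k-2}z\rangle|+C\big\langle(|b|^k+p_e|b|)|z|\big\rangle+C\varepsilon\kappa U^2p_e.\tag{10}
$$

**Step 2: bounded times.** Maximizing over $b$ in (8) gives $\dot u_j\le Cp_e^{k/(k-1)}$ for active neurons, and (9) gives $p_e\le C\langle u^{k+1}\rangle$. By Lemma 2, $p_e\le C$ on some interval $[0,s_*]$ with $s_*=c\le1$.

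On this interval, $\dot\beta\le-c\beta^k$ whenever $\beta\ge C$. Hence $\beta\le\min(C'\log d,\,Cs^{-1/(k-1)})$.

Since $\langle b^2\rangle\ge(1-o(1))/U^2$, equation (9) also gives

$$
p_e\le k\beta^{k-1}\big(1-cU^{-4}+O(\varepsilon)\big).
$$

So, while $U\le s_0^2$, we have $p_e\le k\beta^{k-1}$ and $\beta$ is nonincreasing. It follows that $\beta,p_e\le C$ on $[s_*,s_0]$, and that $|u_j(s)|\le|u_j(0)|+h+Cs$ on $[0,s_0]$. In particular, $U\le C(1+s_0)<s_0^2$. This proves (c).

By (7), (8) and $H\succeq0$,

$$
\tfrac d{ds}\langle|z|^2\rangle\le o(1)+C\varepsilon\kappa^2\langle u^{k+1}\rangle.
$$

Thus $\|z\|_2\le C(s_0)\sqrt\varepsilon\,\kappa$ on $[0,s_0]$. Cauchy–Schwarz in (10), together with (9), gives $|\Pi p|\le C(s_0)\sqrt\varepsilon\,\kappa p_e$. So (6) is strict on $[0,s_0]$.

**Step 3: synchronization.** On $[s_*,s_0]$, equation (8) gives, for active $j$,

$$
\tfrac d{ds}\log\beta\le-\tfrac12(k\beta^{k-1}-p_e)+O(\varepsilon),\qquad \tfrac d{ds}\log(u_j+b_j)\ge p_e-kb_j^{k-1}-O(\varepsilon).
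$$

Call $j$ *typical* if $u_j\ge1/s_0$ at $s=0$. By Lemma 2, at most a fraction $1/s_0$ of the neurons are atypical. Integrate both inequalities, using $\beta(s_0)\ge c/s_0$ and $u_j(0)/2\le u_j\le u_j(0)+Cs_0$. Adding the results gives

$$
\int_{s_*}^{s_0}(k\beta^{k-1}-p_e)\le C\log s_0,\qquad \int_{s_*}^{s_0}\beta^{k-1}\Delta_j\le C\log s_0\quad(j\text{ typical}).\tag{11}
$$

For every neuron,

$$
|\dot u_j-(k-1)\beta^k|\le C\beta\,|k\beta^{k-1}-p_e|+C\beta^k(\Delta_j+\varepsilon).\tag{12}
$$

Set $\Theta(s)=(k-1)\int_{s_*}^s\beta^k$. Typical neurons satisfy $|u_j-\Theta|\le u_j(0)+C\log s_0$, and all neurons satisfy $|u_j|\le|u_j(0)|+C(1+\Theta)$. Hence

$$
\|u-\Theta\|_2\le C\log s_0+C\Theta/\sqrt{s_0}.
$$

Moreover, $\beta\ge1/(2U)\ge c/(1+\Theta)$, so $1+\Theta(s_0)\ge cs_0^{1/(k+1)}$.

On the interval where $\Theta\ge\Theta(s_0)/2$, the integral of $\beta^{k-1}$ is at least $c\,\Theta(s_0)$. By (11), this interval contains a time $s_1$ with $\langle\Delta\rangle\le2/s_0+C\log s_0/\Theta(s_0)$.

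At $s_1$, the quantities $1/\bar u$, $\|u-\bar u\|_2/\bar u$ and $\langle\Delta\rangle$ are therefore as small as we wish for large $s_0$. So is $|\beta\bar u-1|$, because

$$
\beta\big(\bar u-\langle u\Delta\rangle\big)=1+o(1).\tag{13}
$$

By Markov's inequality, there is a set $\mathcal J$ of at least $(1-\delta^3)d$ neurons such that the following hold strictly at $s_1$:

$$
\bar u\ge\delta^{-3},\qquad \|u-\bar u\|_2\le\delta\bar u,\qquad b_j\bar u\ge1-\delta^{3/2}\ \ (j\in\mathcal J),\qquad \beta\bar u\le1+\delta^2.\tag{14}
$$

**Step 4: the region (14) is invariant.** Assume (14). By (13), $\beta\bar u\ge1-o(1)$ and $\langle u\Delta\rangle\le2\delta^2\bar u$. Since $u^2\le2\bar uu+(u-\bar u)^2$, we get $\langle u^2\Delta\rangle\le6\delta^2\bar u^2$. Then (9) gives

$$
p_e=k\beta^{k-1}(1+O(\delta^2))=k\bar u^{1-k}(1+O(\delta^2)).\tag{15}
$$

The last two conditions in (14) give $\|\Delta\|_2=O(\delta^{3/2})$. By (12),

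$$
\|\dot u-(k-1)\beta^k\|_2=O(\delta^{3/2})\beta^k.
$$

Thus $\bar u$ increases and $\frac d{ds}\|u-\bar u\|_2<\delta\dot{\bar u}$. This preserves the first two conditions.

If equality holds in the third condition, then $\dot b_j>0$ by (8) and (15). So the third condition is preserved.

If equality holds in the fourth, then (13) gives $\langle u\Delta\rangle\ge\delta^2\bar u/2$. By Cauchy–Schwarz, $\langle u^2\Delta\rangle\ge\delta^4\bar u^2/4$, so (9) gives $p_e\le k\beta^{k-1}(1-c\delta^4)$. Therefore

$$
\dot\beta/\beta\le-c\delta^4\beta^{k-1},\qquad \dot{\bar u}/\bar u\le C\beta^k/\bar u\le C\delta^6\beta^{k-1}.
$$

So $\beta\bar u$ decreases, and the fourth condition is preserved.

It remains to recover (6). Write

$$
\langle u^2b^{k-2}z\rangle=\bar u\beta^{k-2}\langle uz\rangle+\big\langle u\,(ub^{k-2}-\bar u\beta^{k-2})\,z\big\rangle .
$$

We have $\langle uz\rangle=o(1)$, $|z_j|\le\kappa\beta$, and $\|ub^{k-2}-\bar u\beta^{k-2}\|_2\le C\delta\bar u\beta^{k-2}$. The expression is therefore $O(\delta\kappa\bar u^2\beta^{k-1})$. The second term of (10) is $O(\kappa\beta^{k+1})$, which is smaller. Hence $|\Pi p|\le C\delta\kappa p_e$, and (6) is strict.

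Finally, $\dot{\bar u}\asymp\bar u^{-k}$ with constants depending only on $k$. So $U\asymp s^{1/(k+1)}$ and $\int_0^s|p|\asymp s^{2/(k+1)}$ for large $s$. This proves (d) for large $C_2$, and gives $U=O(\sqrt{\log d})$ up to $s_2$. At all times, $|u_j|\le C'U\log d$ and $|w_j|\le C'U^{-1}\log d$. All three working conditions are thus strict, and the proof is complete. ∎

### A.5 Proof of Theorem 1

The field acting on a neuron depends on that neuron's own initialization. The next lemma shows that this dependence is too weak to keep it dormant.

**Lemma 4.** With high probability, no neuron is dormant at $s_2$.

*Proof.* Return to the time $t$ and the original signs, and put $t_2=t_1+s_2/\eta$. Fix $j$ and replace $g_j$ by $g_j+\varsigma\zeta(0)$, with $\varsigma$ in the interval where this vector has norm at most $\log d$. Assume that all these initializations are regular. Write $\partial=\lambda^{-1}\partial/\partial\varsigma$ and $\xi_i=\partial\theta_i$. Initially $\xi_j=\zeta(0)$ and $\|\xi\|_2=\sqrt{2/d}$.

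*Growth of the perturbation.* The Hessian of $\mathcal L$ is a positive semidefinite matrix minus a block-diagonal matrix, whose blocks are

$$
\begin{pmatrix}0&(\rho-\eta\nabla T_t(w_i))^\top\\ \rho-\eta\nabla T_t(w_i)&-\eta u_i\nabla^2T_t(w_i)\end{pmatrix}.
$$

So $\frac d{dt}\log\|\xi\|_2$ is at most their largest eigenvalue. This eigenvalue is at most $|\rho|+\tilde O(\eta)$ before $t_1$, and at most $|\rho|+C\eta h^{k-1}$ for a dormant neuron.

For an active neuron, $u_i\nabla^2T_t(w_i)\succeq0$, by Definition 1 and the identity $\nabla^2\hat T(e)e=(k-1)\nabla\hat T(e)$. The eigenvalue is then at most $\eta|p-\nabla T_t(w_i)|$. For $s\le s_0$, this is at most $|\rho|+C\eta\beta^{k-1}$. For $s\ge s_0$, it is at most $|\rho|$, because $\nabla T_t(w_i)$ has length at most $\frac32|p|$ and makes an angle $O(\varepsilon)$ with $p$.

By Lemma 2 and Proposition 1, for $t\le t_2$,

$$
\|\xi\|_2\le\tilde O(d^{-1/2})\,e^{\int_0^t|\rho|}\le\tilde O\big(d^{-1/2+C(k)\kappa^2}\big)\,\omega\le d^{-1/3}\omega .
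$$

*Effect on the field.* Up to $t_2$, all neurons are $\tilde O(1)$. Thus $\partial M=\tilde O(\|\xi\|_2)$ and $\partial\rho=-\Sigma\,\partial M+\tilde O(\eta)\|\xi\|_2$. After $t_1$, differentiating (4) gives

$$
\tfrac d{dt}\partial M=-mA\Sigma\,\partial M+\tilde O(\eta)\|\xi\|_2 .
$$

The first term contracts the norm $(\partial M^\top\Sigma_0\,\partial M)^{1/2}$ at a constant rate, and $\omega$ is increasing. Hence $|\partial\rho|\le\tilde O(d^{-1/3})(e^{-c(t-t_1)}+\eta)\,\omega$. Since $t_1$ and $\eta t_2$ are $\tilde O(1)$,

$$
\int_0^{t_2}\frac{|\partial\rho|+\eta\|\xi\|_2}{\omega}=\tilde O(d^{-1/3}).
$$

*Effect on neuron $j$.* We have $\dot\xi_j=J(\rho)\xi_j+f$, with

$$
|f|\le\tilde O\big(|\partial\rho|+\eta\|\xi\|_2\big)+C\eta|\theta_j|^{k-1}|\xi_j|.
$$

Suppose $|u_j|\le2h$ on $(t_1,t]$. Then $|\theta_j|\le4h$ there, so $\int_0^t\eta|\theta_j|^{k-1}=o(1)$. Lemma 1, applied to $\xi_j-\zeta$, gives $\xi_j=\zeta+o(\omega)$. In particular,

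$$
\partial u_j(t)/\partial\varsigma\ge\lambda\omega(t)/2.\tag{16}
$$

At $t=t_1$ this needs no hypothesis.

Suppose that $j$ is dormant at $t_2$ for two values $\varsigma_1<\varsigma_2$. As long as $|u_j|\le2h$ for all intermediate values, (16) makes $u_j$ monotone in $\varsigma$, so in fact $|u_j|\le h$ for all of them. By continuity this persists until $t_2$. Since $\lambda\omega(t_2)\ge d^2$, integrating (16) gives $\varsigma_2-\varsigma_1\le4h/d^2$.

Now condition on everything except the component of $g_j$ along $\zeta(0)$. If one point of the interval is regular with $W_{2k}$-distance at most $\delta_d$, then every point is regular. So the probability that the initialization is such a point and that $j$ stays dormant is $O(d^{-2})$. A union bound over $j$ proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 4, Proposition 1 holds for all time with high probability. The second claim follows from Lemma 3 and $U\to\infty$. The third follows from $\|W^E\|_{\mathrm F}^2=m\langle|w|^2\rangle\asymp U^{-2}$.

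For $s\ge s_2$, convexity and $\mathbb E[r_0x]=0$ give

$$
\mathcal L-\mathcal L_0\ge\mathbb E[r_0\Gamma]=m\eta\,\big\langle(1+O(\varepsilon))\,ub^k\big\rangle>0.
$$

Since $\mathcal L$ is nonincreasing, the first claim follows. ∎

### A.6 Proof of Theorem 2

Here the neurons are not rescaled. Put $\lambda=d^{1/2-\gamma}$, $R=d^{-\gamma}\sqrt{2\log d}$, $G=\sum_j|\theta_j|^{k+1}$ and $A=\sum_j(u_j^2I+w_jw_j^\top)$. While the neurons are bounded,

$$
\Gamma=O(G),\qquad \dot M=A\rho+O(G),\qquad \dot\rho=-\Sigma A\rho+O(G).\tag{17}
$$

**Starting point.** In case 2, with high probability $F=F_0+o(1)$ and $\rho=o(\lambda^2)$ at initialization.

In case 1, $\lambda\to\infty$, and $M$ and $G$ are initially $o(1)$. During time $1/\lambda$, each neuron changes by $o(|\theta_j|)$, so $A\asymp\lambda^2I$. By (1) and (17), $\frac d{dt}\mathcal R\le-\lambda^2(c|\nabla\mathcal R|^2-o(1))$. At time $1/\lambda$ we therefore have $F=F_0+o(1)$ and $\rho=o(1)$. We restart the clock there.

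**The race.** Let $q(\theta)=-uT(w)/|\theta|^{k+1}$, with maximum $q_*>0$. As a polynomial on the sphere, $q$ has finitely many critical values. Fix $\iota>0$ so small that none lies in $[(1-2\iota)q_*,q_*)$, and that $\iota<1-2\gamma$ in case 1. Gaussian tail bounds give, with high probability:

- all neurons have norm at most $(1+o(1))R$;
- at most $d^\iota$ *exceptional* neurons have norm above $(1-\iota/3)R$;
- some *leader* has norm $(1-o(1))R$ and $q=q_*-o(1)$.

Take $\delta$ small in terms of $\iota$. Put $\varrho=\delta$ in case 1 and $\varrho=\lambda d^{-\iota}$ in case 2. Let $t_3$ be the first time that $G=\varrho^{k+1}$, $\int|\rho|=\delta$ or $\|F-F_0\|=\delta$. Until then, every neuron satisfies

$$
\dot q=|\theta|^{k-1}\big(|\nabla_Sq|^2+O(\delta)\big)+O(|\rho|),\qquad \tfrac d{dt}|\theta|^{1-k}=-(k^2-1)q+O(\delta)+O(|\rho|)|\theta|^{1-k},
$$

where $\nabla_S$ is the spherical gradient. In the band $1-2\iota\le q/q_*\le1-\iota^2/2$, we have $\dot q\ge-C|\rho|$. So the leader keeps $q\ge(1-\iota^2)q_*$, and any neuron that reaches $(1-\iota)q_*$ keeps $q\ge q_*/2$.

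Put $t_*=R^{1-k}/((k^2-1)q_*)$. The leader cannot blow up before $t_3$, so $t_3\le(1+2\iota^2)t_*$. Over this time, a non-exceptional neuron grows by at most a constant factor. An exceptional neuron remains $O(R)$ until it reaches $q=(1-\iota)q_*$, and afterwards satisfies $\frac d{dt}|\theta|^2\ge c|\theta|^{k+1}-2|\rho|\varrho^2$. Therefore

$$
\int_0^{t_3}G\le Cd^{1-(k+1)\gamma}t_*+Cd^\iota\varrho^2=o(\lambda^2).
$$

**The loss at $t_3$.** The derivatives of $\sum_ju_j^2$ and $\sum_j|\theta_j|^2$ are $O(|\rho|\sum_j|\theta_j|^2+G)$, so $A\asymp\lambda^2I$ throughout. By (17), $Y=(\rho^\top\Sigma_0^{-1}\rho)^{1/2}$ obeys $\dot Y\le-c\lambda^2Y+CG$. Hence $\int|\rho|=o(1)$ and $\|F-F_0\|\le C(|\rho|+G)<\delta$. So $G(t_3)=\varrho^{k+1}$.

Neurons of norm $O(R)$ contribute only $o(\varrho^{k+1})$ to this sum, and all others have $q\ge q_*/2$. In particular $t_3\ge t_*/2$, which gives $|\rho(t_3)|\le C\varrho^{k+1}/\lambda^2$. Expanding the loss at $F_0$,

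$$
\mathcal L_0-\mathcal L(t_3)\ge\sum_jq(\theta_j)|\theta_j|^{k+1}-C\varrho^2G-C(|\rho|+G)^2\ge\tfrac14q_*\varrho^{k+1}.
$$

This proves case 1.

**Amplification in case 2.** Let $\boldsymbol\theta$ be the vector of all parameters and $D=\mathcal L_0-\mathcal L$. At $t_3$, we have $D\ge c_1|\boldsymbol\theta|^{k+1}$ with $c_1=c\,d^{-(k+1)\iota}$. Since $v=0$,

$$
D=-\mathbb E[r_0\Gamma]-\mathbb E\log\cosh(F/\sqrt2).
$$

Euler's identity and $z\tanh z\le2\log\cosh z$ give $\boldsymbol\theta\cdot\nabla D\ge(k+1)D-C|\boldsymbol\theta|^{k+3}$.

Let $c'$ be a small constant. While $D\ge c_1|\boldsymbol\theta|^{k+1}/2$ and $|\boldsymbol\theta|^2\le c'c_1$, the norm increases, and Cauchy–Schwarz gives

$$
\tfrac d{dt}\log D\ge\big(k+1-2C|\boldsymbol\theta|^2/c_1\big)\tfrac d{dt}\log|\boldsymbol\theta|.
$$

So the lower bound on $D$ persists until $|\boldsymbol\theta|^2\ge c'c_1$. This takes time $O(\lambda^{1-k}/c_1)=o(t_*)$, and then $D\ge c\,c_1^{(k+3)/2}=d^{-O(\iota)}$. Since $\iota$ can be arbitrarily small, case 2 follows. ∎

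### A.7 Proof of Corollary 1

Put $\chi_i=\chi(X_i)$ and $S=\chi_1+\chi_2+\chi_3$. Then $y=\chi_1\chi_2\chi_3$ is an odd function of $S$. The ratio $\sigma(3b)/\sigma(b)$ is not constant, so two neurons of the form $u\sigma(bS)$ represent every odd function of $S\in\{\pm1,\pm3\}$. This proves the first assertion.

For unbiased signs and odd $i$, we have $\mathbb E[yS^i]=E_i:=(3^i-3)/4$. For even $N$, it follows that $v=0$ and $T(\chi)\ne0$, so Theorem 2 applies.

Now let $N$ be odd and put $\mu=\mathbb E\chi_1=1/N$. By symmetry, we may minimize $\mathcal R$ over predictors $v_0+v_1S$. At the origin, the gradient is $-(\mu^3,3\mu^2)/\sqrt2$ and the Hessian is $\frac12\operatorname{diag}(1,3)+O(\mu)$. The implicit function theorem gives $v_0=O(\mu^3)$ and $v_1=\sqrt2\mu^2+O(\mu^3)$. Consequently,

$$
\sqrt N\,e_\alpha=\chi(\alpha)+O(\mu),\qquad \sqrt2\,r_0=y+O(\mu^2).
$$

Up to a common positive factor, which we omit, $T(e)=E_k+O(\mu)$.

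Let $z\perp e$ be a unit vector and put $f=\sqrt Nz$, viewed as a function of a uniform token. Then $\mathbb Ef^2=1$ and $\mathbb E[f\chi]=O(\mu)$. So $f=f_0+f'+O(\mu)$, where $f_0$ is constant and $f'$ has mean zero on each parity class. Sign symmetry at $\mu=0$ gives

$$
\mathbb E[yS^{k-1}]=O(\mu),\qquad \mathbb E[yS^{k-2}\mid\chi_1]=E_{k-2}+O(\mu).
$$

Given the parities, the $f'(X_i)$ are independent and centered. Hence $z\cdot\nabla\hat T(e)=O(\mu)$, and

$$
z^\top\nabla^2\hat T(e)z=k(k-1)\frac{E_{k-2}}{E_k}\big(9f_0^2+3\mathbb Ef'^2\big)+O(\mu).
$$

For $k\ge5$ we have $E_k\le10E_{k-2}$. The last expression is therefore at least $3k(k-1)/10-O(\mu)\ge k+1-O(\mu)$.

Every unit vector $z$ satisfies $\mathbb E(\sqrt Nz\cdot x)^2\le9$, so $\|\nabla^2\hat T(e)\|\le C(k)$. Take $\kappa=N^{-3/4}$. If $|w-e|\le\kappa$, then $|\sqrt N(w-e)\cdot x|\le3N^{-1/4}$, so the Hessian changes by $O(N^{-1/4})$. Also $\mu/\kappa\to0$.

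Thus there is $a=a(k)$ such that, for every $\varepsilon$, the task is $(a,\varepsilon)$-trapping once $N$ is large. By Theorem 1, the sign of $F_t$ is that of $F_0$, which is that of $S$. It equals $y$ exactly when $|S|=3$, an event of probability $(1+3\mu^2)/4$. ∎

### A.8 Proof of Corollary 2

Add $n$ new tokens with $\chi=+1$ and $n$ with $\chi=-1$. Put $\chi=0$ on $\mathcal V_0$ and $S=\chi\cdot x$. To sample from $\mathcal P$, choose one of the following types uniformly.

| Type $i$ | Tokens | $S_i$ | $\pi_i$ |
|---|---|---|---|
| 1 | $L$ positive | $L$ | $1$ |
| 2 | $L-1$ positive, one negative | $L-2$ | $-1-\vartheta$ |
| 3 | $L-1$ positive, one from $\mathcal V_0$ | $L-1$ | $\vartheta$ |

Exchange the two signs with probability $1/2$, and draw each token independently and uniformly from its class. Set

$$
\mathbb P(y=1\mid X)=\frac1{1+e^{-\sqrt2S}}+\frac{\epsilon_0\pi_i}{S},
$$

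where $\epsilon_0$ has the sign of $c_k$ and is small enough that this lies in $(0,1)$. The count vectors of $\mathcal P$ span.

For the predictor $F=S$, the mean residual on type $i$ is $\sqrt2\epsilon_0\pi_i/S$. For $z\perp\chi$, the conditional mean of $z\cdot x$ is unchanged by the sign exchange. So, under $\mathcal P$, we have $\mathbb E[rS^l\,z\cdot x]=0$ for every even $l$. Also $\mathbb E[rS]=0$, because $\sum_i\pi_i=0$.

Under $\mathcal D_0$, we have $S=0$ and $\mathbb E[yx]=0$. The mixture therefore has $v=\chi$ and $\Pi\nabla T(e)=0$, and $\mathcal D_0$ contributes nothing to $T(e)$ or $\nabla^2T(e)$.

Put $D_l=L^l-(L-2)^l$. Then $T(e)$ is a positive multiple of $D_{k-1}+O(\vartheta)$. For $z\perp\chi$, write $|z|^2=2nQ+Q_0$, where $Q$ is the mean square of $z$ on the new tokens and $Q_0$ is its squared norm on $\mathcal V_0$.

The mean of $(z\cdot x)^2$ is the same on types 1 and 2, and is at least $LQ$ there. On type 3, it is at least $Q_0/(2|\mathcal V_0|)-L^2Q$. Therefore

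$$
z^\top\nabla^2\hat T(e)z\ge\frac{k(k-1)}{D_{k-1}+O(\vartheta)}\Big[\big(LD_{k-3}-O(\vartheta)\big)2nQ+\frac{n\vartheta}{|\mathcal V_0|}Q_0\Big],
$$

with implied constants depending only on $k$ and $L$. By Cauchy's mean value theorem,

$$
D_{k-1}/D_{k-3}<\tfrac{k-1}{k-3}L^2\le(k-1)L.
$$

Choose $\vartheta>0$ small and then $n$ large. The Hessian then exceeds $k$ on $e^\perp$, so $e$ is a nondegenerate positive local minimum of $T$ on the sphere. Theorem 1 applies, and $F_0=0$ on $\mathcal V_0^L$. ∎

## References

- E. Abbe, E. Boix-Adserà and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. COLT, 2022.
- Y. Arjevani, J. Bruna, J. Kileel, E. Polak and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.
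- Z.-A. Chen, T. Luo and G. Wang. On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages. arXiv:2410.20119, 2024.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.
- M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR 23, 2022.
- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. NeurIPS, 2025.
- T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
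- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea. Flat channels to infinity in neural loss landscapes. arXiv:2506.14951, 2025.
- J. Yao, L. Hang and Z.-Q. J. Xu. Context Staircase: signature-aligned dynamics of token embeddings under small initialization. arXiv:2608.30315, 2026.
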